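\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
\newcommand{\bOmega}{{\boldsymbol\Omega}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}
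\newcommand{\Normal}{\mathrm{Normal}}

\title{A Short Proof of Asymptotic Normality for the Spline
Proportional Odds Estimator in Event Time Annotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event times that are missing from electronic health records can be annotated by
regressing a small set of chart-reviewed outcomes on features of the encounter
history. The MATA method of Liang et al.\ (2022) does this with a proportional
odds model whose baseline is fitted by B-splines. Its main theoretical guarantee
is that the estimated feature effects are root-$n$ consistent and asymptotically
normal. We give a short proof of this theorem under the original conditions, for
the whole permitted range of the number of knots. First, we bound the $L_4$ norm
of the linear approximation to the estimation error by a fourth moment. Second,
we deduce from concavity that this approximation is accurate to $o_p(n^{-1/2})$
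in $L_2$. The limit laws of the regression coefficients and of the baseline
function all follow from this one expansion. The argument needs no preliminary
consistency result, no maximum-norm bound on an inverse Hessian, no smoothness
of a least favorable direction and no empirical process theory.
\end{abstract}

\noindent\textbf{Keywords:} asymptotic normality, B-splines, censoring,
concavity, proportional odds model, sieve maximum likelihood.

\section{Introduction}\label{sec1}

Electronic health records show when a patient was billed, scanned or treated,
but they seldom show when a disease began or recurred. To recover such times,
\citet{liang} proposed multi-modal automated time annotation (MATA). The method
learns features of the encounter history from a large unlabeled cohort. It then
fits a proportional odds (PO) model, with a B-spline baseline, to $n$ patients
whose charts have been reviewed. Confidence statements about the feature effects
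rest on their main theorem: the estimated coefficient vector is asymptotically
normal at rate $n^{-1/2}$, although the number $R_n$ of knots may grow almost as
fast as $n^{1/2}$.

Two routes to results of this kind are available. \citet{liang} first establish
a convergence rate for the spline coefficients and then expand the profile
likelihood. This requires a maximum-norm bound on the inverse of a growing
Hessian matrix that is not banded, which they approach through the decay of
inverses of band matrices \citep{demko} and an induction on determinants. The
other route is general sieve theory \citep{shen97,ding,tang}. For example,
\citet{huangrossini} and \citet{shen98} studied sieve estimators in the PO
model, and \citet{tang} treated spline estimators in a wide class of
transformation models. Proofs in this tradition typically derive a rate from
entropy bounds, verify stochastic equicontinuity, and approximate a sufficiently
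regular least favorable direction within the sieve.

In this paper, we avoid these steps by proving a stronger statement. The entire
estimation error, including its nonparametric part, equals an explicit sample
mean $\xi$ up to a remainder whose $L_2$ norm is $o_p(n^{-1/2})$. The reason is
as follows. The log-likelihood of one subject is a linear term minus a multiple
of a cumulant generating function. It is therefore concave, and the error in
linearizing its gradient over a small displacement $f$ is at most a constant
times $\|f\|_4^2$. The $L_4$ norm of the implicitly defined estimation error is
hard to control directly, but that of $\xi$ is a fourth moment calculation. We
thus examine the likelihood only on a ball of radius $n^{-1/2}$ about the linear
approximation. A single inequality shows that the maximizer exists, lies in this
ball, and is within $O_p(R_n/n)$ of its center.

The ingredients have earlier sources. The closest precedent for the expansion is
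\citet{portnoy}, who obtained a remainder $O_p(p/n)$ in $p$-dimensional
exponential families under moment conditions. Our likelihood is not of that
form, because its normalizing term depends on the observed outcome. Trapping the
optimizer of a convex criterion near that of its quadratic approximation is the
method of \citet{hjort}; see \citet{kuchibhotla} and \citet{spokoiny} for
related finite-sample expansions. Combining concavity with comparisons between
spline norms goes back to the log-spline literature \citep{stone,huang01}, and
representing functionals in the Fisher inner product follows \citet{shen97}.
Joint concavity of the PO log-likelihood on a logarithmic scale was used for
computation by \citet{hunter}. Our lower bound on the information extends a
Cauchy--Schwarz argument of \citet{liang} from the spline block to the full
parameter. Our contribution is to combine these ideas with the $L_4$ bound so
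that they cover the full range $R_n^2/n\to0$. With the worst-case inequality
$\|f\|_4^2\le\|f\|_\infty\|f\|_2$ in its place, the same argument would need
$R_n^3/n\to0$. No theorem from the papers above is invoked. Beyond textbook
analysis and probability, we use only the basic facts about splines stated in
Section~\ref{sec-est}.

Section~\ref{sec2} describes the model and the estimator, and Section~\ref{sec3}
states the results. Section~\ref{sec4} comments on the conditions that the proof
actually uses. All proofs are in the appendices.

\section{The Spline Proportional Odds Estimator}\label{sec2}

\subsection{Model}

Let $T$ be the event time, $C\in[0,\cE]$ the censoring time and
$\Z\in\mathbb R^d$ the feature vector, with $d$ fixed. We observe $n$
independent copies $(X_i,\Delta_i,\Z_i)$ of $(X,\Delta,\Z)$, where $X=\min(T,C)$
and $\Delta=I(T\le C)$. As in the theory of \citet{liang}, the features are
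treated as observed without error, and $T$ and $C$ are independent given $\Z$.
The PO model states that, for $t\in[0,\cE]$,
\begin{equation}\label{eq:model}
\pr(T\le t\mid\Z)=\frac{\exp(\bb_0\trans\Z)\alpha(t)}{1+\exp(\bb_0\trans\Z)\alpha(t)},
\qquad \alpha(t)=\int_0^t e^{m(s)}ds,
\end{equation}
where the vector $\bb_0$ and the function $m$ are unknown.

\subsection{Estimation}\label{sec-est}

Let $R_n$ nonrandom interior knots cut $[0,\cE]$ into intervals of lengths
$h_0,\dots,h_{R_n}$, and put $h=\max_p h_p$. Let $\cS_n$ be the space of splines
of fixed order $r$ with these knots. It has dimension $P_n=R_n+r$ and B-spline
basis $\B_r=(B_{r,1},\dots,B_{r,P_n})\trans$. We use two standard facts
\citep[Chapters IX and XII]{deboor}.
\begin{enumerate}
\item[(S1)] The B-splines are nonnegative and sum to one. At most $r$ of them
are nonzero at any point, and each is supported on at most $r$ knot intervals.
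\item[(S2)] If $g$ has $q$ continuous derivatives on $[0,\cE]$ and
$1\le q\le r$, then some $\wt g\in\cS_n$ satisfies
$\sup|\wt g-g|\le K_rh^q\sup|g^{(q)}|$, where $K_r$ depends only on $r$.
\end{enumerate}

The log-likelihood at a candidate value $(\bb,g)$ of $(\bb_0,m)$ is
$l_n(\bb,g)=\sum_{i=1}^n\ell_i(\bb,g)$, where
\[
\ell_i(\bb,g)=\Delta_i\{\bb\trans\Z_i+g(X_i)\}
-(1+\Delta_i)\log\Big\{1+\int_0^{X_i}e^{\bb\trans\Z_i+g(t)}dt\Big\}.
\]
The estimators are the unconstrained maximizers
\[
\wh m(\cdot,\bb)=\mathop{\rm argmax}_{g\in\cS_n}\,l_n(\bb,g),\qquad
\wh\bb=\mathop{\rm argmax}_{\bb\in\mathbb R^d}\,l_n\{\bb,\wh m(\cdot,\bb)\}.
\]
We show below that they exist and are unique with probability tending to one.

\section{Asymptotic Results}\label{sec3}

We keep the conditions of \citet{liang} and the numbering of their results,
referring throughout to the arXiv version of October 2021. The main result is
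Theorem~\ref{th2}.
\begin{enumerate}
\item[(C1)] On $[0,\cE)$, the censoring time has a Lipschitz density lying
between two positive constants, and $\pr(C=\cE)>0$.
\item[(C2)] The function $m$ has $q$ continuous derivatives on $[0,\cE]$, where
$2\le q\le r$.
\item[(C3)] The ratio $h/\min_ph_p$ is bounded and
$\max_p|h_{p+1}-h_p|=o(R_n^{-1})$. Moreover, $R_n^2/n\to0$ and
$R_nn^{-1/(2q)}\to\infty$.
\item[(C4)] The function $m$ is bounded, and $\Z$ has a bounded density with
compact support.
\end{enumerate}

The atom in C1 ensures that the data carry information about $m$ on the whole of
$[0,\cE]$. In C3, the lower bound on $R_n$ makes the spline bias $o(n^{-1/2})$,
and the upper bound does the same for our remainder.

Let $\bS_{\bb,i},\bS_{\bg,i}$ be the first, and
$\bS_{\bb\bb,i},\bS_{\bb\bg,i},\bS_{\bg\bg,i}$ the second, partial derivatives
of $(\bb,\bg)\mapsto\ell_i(\bb,m+\bg\trans\B_r)$ at $(\bb_0,\bzero)$. These are
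the quantities that \citet{liang} write with argument $(\bb_0,m)$. With
$\ba^{\otimes2}=\ba\ba\trans$, put
\[
\V_n=-E(\bS_{\bg\bg,i}),\qquad
\wh\sigma^2(u)=\B_r\trans(u)\V_n^{-1}
\Big(n^{-2}\sum_{i=1}^n\bS_{\bg,i}^{\otimes2}\Big)\V_n^{-1}\B_r(u).
\]

\begin{theorem}\label{th1}
Assume C1--C4, and let $\wt\bb$ be $\bb_0$ or any estimator with
$\wt\bb-\bb_0=O_p(n^{-1/2})$. Then $\wh m(u,\wt\bb)-m(u)=O_p\{(nh)^{-1/2}\}$
uniformly in $u$, that is,
\begin{equation}\label{eq:uniform}
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{u\in[0,\cE]}
\pr\{|\wh m(u,\wt\bb)-m(u)|>M(nh)^{-1/2}\}=0.
\end{equation}
For each $u\in[0,\cE]$, $\{\wh m(u,\wt\bb)-m(u)\}/\wh\sigma(u)\to\Normal(0,1)$
in distribution.
\end{theorem}

\begin{corollary}\label{cor1}
Assume C1--C4. Let $\wh\alpha(t)=\int_0^te^{\wh m(u)}du$, where $\wh m$ is
either $\wh m(\cdot,\wh\bb)$ or $\wh m(\cdot,\bb_0)$. For each $t\in(0,\cE]$,
both $n^{1/2}\{\wh\alpha(t)-\alpha(t)\}$ and
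$n^{1/2}\{e^{\wh\alpha(t)}-e^{\alpha(t)}\}$ converge in distribution to centered
normal laws with positive variances.
\end{corollary}

\begin{theorem}\label{th2}
Assume C1--C4, and define
\begin{align*}
\A_n&=E(\bS_{\bb\bb,i})+E(\bS_{\bb\bg,i})\V_n^{-1}E(\bS_{\bb\bg,i})\trans,\\
\bSigma_n&=E\big[\{\bS_{\bb,i}+E(\bS_{\bb\bg,i})\V_n^{-1}\bS_{\bg,i}\}^{\otimes2}\big].
\end{align*}
Then $\bSigma_n=-\A_n$, the matrices $\A_n^{-1}\bSigma_n(\A_n^{-1})\trans$
converge to a positive definite matrix $\bOmega$, and
\[
n^{1/2}(\wh\bb-\bb_0)\to\Normal(\bzero,\bOmega)\quad\text{in distribution}.
\]
In particular, $\wh\bb-\bb_0=O_p(n^{-1/2})$.
\end{theorem}

Two points in the original statements have been made precise. First,
\citet{liang} give the sandwich matrix itself as the limiting covariance. It
depends on $n$ through the knots, so we also prove that it converges. Second,
the word ``uniformly'' in Theorem~\ref{th1} must be understood as in
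\eqref{eq:uniform}, with the supremum outside the probability. With the supremum
inside, the assertion is false. Lemma~\ref{lem:sup} proves this and supplies the
valid bound $O_p[\{\log n/(nh)\}^{1/2}]$ for the maximal error.

\section{Discussion}\label{sec4}

We have derived the asymptotic theory of the spline PO estimator from one linear
expansion. The proof uses less than C1--C4. From C1 it needs only
$\pr(C=\cE)>0$, and it does not use the restriction on $|h_{p+1}-h_p|$ in C3. Of
the features it needs only that $\Z$ is bounded and is not confined to an affine
hyperplane given $X=\cE$. The results therefore also cover discrete features,
such as the indicators of cancer stage in the application of \citet{liang}.

Like the original theorems, ours concern the unpenalized estimator with
nonrandom knots. They do not address the error from estimating the features or
the effect of variable selection.

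\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thelemma{A\arabic{lemma}}
\setcounter{equation}{0}

\section*{Appendices}

\ref{app:main} proves the linear expansion and deduces the three results from
it. \ref{app:norms} contains two elementary lemmas on norms and moments, which
depend only on the definitions below and may be read first. \ref{app:sup} treats
the maximal error of $\wh m$ and is not used elsewhere. The proof of
Theorem~\ref{th2} does not rely on Theorem~\ref{th1} or Corollary~\ref{cor1}.
Conditions C1--C4 are assumed throughout.

\section{Linear Expansion of the Estimator}\label{app:main}

\subsection*{\underline{Spaces and Norms}}

We write $x\lesssim y$ if $x\le Ky$ for a nonrandom constant $K$ that depends
neither on $n$ nor on the functions and points involved, and $x\asymp y$ if also
$y\lesssim x$. Put $\delta_n=(nh)^{-1/2}$. Condition C3 gives
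\begin{equation}\label{eq:rates}
P_n\asymp h^{-1}\to\infty,\qquad h^q=o(n^{-1/2}),\qquad
\delta_n^2=o(n^{-1/2}),\qquad h^{-1/2}\delta_n\to0.
\end{equation}
By (S2), we can fix $\wt m\in\cS_n$ with $\sup|\wt m-m|=o(n^{-1/2})$.

Parameters and directions are pairs $f=(\ba,g)$ in
$\cH=\mathbb R^d\times L_2[0,\cE]$. We set
\[
f(t,\Z)=\ba\trans\Z+g(t),\qquad \|f\|_p=|\ba|+\|g\|_{L_p[0,\cE]},
\]
where $|\cdot|$ is the Euclidean norm. Thus
$\|f\|_2\lesssim\|f\|_4\lesssim\|f\|_\infty$. A function $g$ is identified with
the pair $(\bzero,g)$. The true parameter is $\theta_0=(\bb_0,m)$, and the sieve
is $\cH_n=\mathbb R^d\times\cS_n$.

\subsection*{\underline{Scores and Information}}

Consider one subject and drop its index. Adjoin a point $\dagger$ to $[0,X]$.
For a continuous pair $\theta$, let $Q_\theta$ be the probability measure
obtained by normalizing the measure that is $e^{\theta(t,\Z)}dt$ on $[0,X]$ and
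has unit mass at $\dagger$. Under $Q_\theta$, a pair $f$ stands for the function
equal to $f(t,\Z)$ on $[0,X]$ and to zero at $\dagger$, and $Q_\theta f$ is its
mean. For continuous $f$,
\[
\ell(\theta+f)-\ell(\theta)=\Delta f(X,\Z)-(1+\Delta)\log Q_\theta e^f .
\]
The logarithm is a cumulant generating function, so the directional derivatives
of $\ell$ are
\begin{equation}\label{eq:derivs}
\begin{aligned}
\ell'_\theta[v]&=\Delta v(X,\Z)-(1+\Delta)Q_\theta v,\\
\ell''_\theta[f,v]&=-(1+\Delta)\,\cov_{Q_\theta}(f,v),\\
\ell'''_\theta[f,f,v]&=-(1+\Delta)\,Q_\theta\{(f-Q_\theta f)^2(v-Q_\theta v)\}.
\end{aligned}
\end{equation}
In particular, $\ell$ is concave. Define
\[
S(v)=\ell'_{\theta_0}[v],\qquad H(f,v)=(1+\Delta)\,\cov_{Q_{\theta_0}}(f,v),\qquad
\langle f,v\rangle=EH(f,v),
\]
and let $\bar S$ and $\bar H$ be the averages of $S$ and $H$ over the $n$
subjects. By Lemma~\ref{lem:norms}, the information norm
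$\|f\|=\langle f,f\rangle^{1/2}$ is equivalent to $\|f\|_2$, so it makes $\cH$ a
Hilbert space.

Let $(\cF_n,\cF)$ be either $(\cH_n,\cH)$, for joint maximization, or
$(\cS_n,L_2[0,\cE])$, for maximization with $\bb$ held fixed. Let $\Pi_n$ be the
orthogonal projection of $\cH$ onto $\cF_n$. By (S2) and the density of smooth
functions in $L_2$,
\begin{equation}\label{eq:dense}
\Pi_nv\to v\quad\text{for every fixed }v\in\cF.
\end{equation}
The linear approximation to the estimation error is the random element
$\xi\in\cF_n$ defined by
\begin{equation}\label{eq:xi}
\langle\xi,v\rangle=\bar S(v)\quad\text{for all }v\in\cF_n.
\end{equation}

\subsection*{\underline{The Expansion}}

\begin{lemma}\label{lem:expand}
Let $\theta_*\in\cH_n$ be possibly random, and suppose that
$b=\theta_*-\theta_0$ satisfies $\|b\|_\infty=O_p(n^{-1/2})$. With probability
tending to one, $l_n$ is strictly concave on $\cH_n$ and has a maximizer
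$\wh\theta$ on $\theta_*+\cF_n$. We have $\|\wh\theta-\theta_0\|=O_p(\delta_n)$,
$\|\wh\theta-\theta_0\|_\infty=o_p(1)$ and
\begin{equation}\label{eq:expand}
\wh\theta-\theta_0=\xi+(b-\Pi_nb)+\wh w,\qquad
\wh w\in\cF_n,\quad\|\wh w\|=O_p(\delta_n^2)=o_p(n^{-1/2}).
\end{equation}
If $\theta_*=(\bb_0,\wt m)$, then for every fixed nonzero $v\in\cF$,
\begin{equation}\label{eq:functional}
n^{1/2}\langle\wh\theta-\theta_0,v\rangle\to\Normal(0,\|v\|^2)
\quad\text{in distribution}.
\end{equation}
\end{lemma}

\begin{proof}
We first bound $\xi$. By \eqref{eq:inverse}, each coordinate of $\ba$ and each
value $g(t)$ is a linear functional of $(\ba,g)\in\cF_n$ with norm
$\lesssim h^{-1/2}$. By \eqref{eq:xi}, its value at $\xi$ is therefore
$\bar S(k)$ for a nonrandom $k\in\cF_n$ with $\|k\|\lesssim h^{-1/2}$. By
\eqref{eq:moments}, this value has fourth moment $\lesssim\delta_n^4$.
Integrating over $t$ gives $E\|\xi\|_4^4\lesssim\delta_n^4$. Hence
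\[
\|\xi\|_4=O_p(\delta_n),\qquad
\|\xi\|_\infty\lesssim h^{-1/2}\|\xi\|=O_p(h^{-1/2}\delta_n)=o_p(1).
\]

Write the points of $\theta_*+\cF_n$ as $\theta_0+f_w$, where
$f_w=\xi+(b-\Pi_nb)+w$ and $w\in\cF_n$. Put $L(w)=n^{-1}l_n(\theta_0+f_w)$. On
the ball $\|w\|\le n^{-1/2}$, \eqref{eq:inverse} gives
\[
\|f_w-\xi\|_\infty\lesssim\|b\|_\infty+h^{-1/2}(\|b\|+n^{-1/2})=O_p(\delta_n).
\]
Thus, with suprema taken over this ball,
\begin{equation}\label{eq:ball}
\sup_w\|f_w\|_4=O_p(\delta_n),\qquad\sup_w\|f_w\|_\infty=o_p(1).
\end{equation}
Since $b-\Pi_nb$ is orthogonal to $\cF_n$, \eqref{eq:xi} gives
$\bar S(w)-\langle f_w,w\rangle=-\|w\|^2$. Now apply the Taylor bound
\eqref{eq:taylor} and then the Hessian bound \eqref{eq:hessian}, noting that
$f_w\in\cH_n+\mathbb R\theta_0$. With probability tending to one, for all $w$ in
the ball,
\begin{equation}\label{eq:key}
L'_w[w]\;\le\;\bar S(w)-\bar H(f_w,w)+K\|f_w\|_4^2\|w\|
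\;\le\;-\|w\|^2+\rho_n\|w\|,
\end{equation}
where
\[
\rho_n=\sup_w\big(\eta_n\|f_w\|+K\|f_w\|_4^2\big)=O_p(\delta_n^2)=o_p(n^{-1/2}).
\]
When $\rho_n<n^{-1/2}$, the outward derivative of $L$ is negative on the
boundary of the ball. The maximum of $L$ over the ball is then attained at an
interior point $\wh w$, so $L'_{\wh w}=0$. By concavity, $\wh w$ maximizes $L$
on all of $\cF_n$. Taking $w=\wh w$ in \eqref{eq:key} gives
$\|\wh w\|\le\rho_n$. This proves \eqref{eq:expand}, and \eqref{eq:ball} gives
the two bounds on $\wh\theta-\theta_0$.

When $\eta_n<1$, every nonzero $v\in\cH_n$ has $\bar H(v,v)>0$. For some
subject, $v$ then has positive variance under $Q_{\theta_0}$, and hence under
each of the equivalent measures $Q_\theta$. By \eqref{eq:derivs}, $l_n$ is
strictly concave on $\cH_n$.

Finally, if $\theta_*=(\bb_0,\wt m)$, then $\|b-\Pi_nb\|\le\|b\|=o(n^{-1/2})$.
Therefore
$\langle\wh\theta-\theta_0,v\rangle=\bar S(\Pi_nv)+o_p(n^{-1/2})$, and
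\eqref{eq:functional} follows from \eqref{eq:clt} and \eqref{eq:dense}.
\end{proof}

Take $\cF_n=\cH_n$ and $\theta_*=(\bb_0,\wt m)$. A strictly concave function
that attains its maximum on a finite-dimensional space tends to $-\infty$ at
infinity. So, with probability tending to one, all the maximizers in
Section~\ref{sec-est} exist and are unique, and
$\wh\theta=\{\wh\bb,\wh m(\cdot,\wh\bb)\}$.

\subsection*{\underline{Proof of Theorem \ref{th1}}}

\begin{proof}
Apply Lemma~\ref{lem:expand} with $\cF_n=\cS_n$ and $\theta_*=(\wt\bb,\wt m)$.
Let $g_{nj}=\Pi_n(\mathbf e_j,0)$, where $\mathbf e_j$ is the $j$th unit vector
of $\mathbb R^d$. The function component of \eqref{eq:expand} reads
\[
\wh m(\cdot,\wt\bb)-m-\xi=(\wt m-m)+\{\wh w-\Pi_n(\wt m-m)\}
-\sum_{j=1}^d(\wt\beta_j-\beta_{0j})g_{nj}.
\]
The first term is $o(n^{-1/2})$ uniformly. The term in braces is a spline of
norm $o_p(n^{-1/2})$, so it is $o_p(\delta_n)$ uniformly by \eqref{eq:inverse}.
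For the sum, let $g_j$ be the orthogonal projection of $(\mathbf e_j,0)$ onto
$\cF=L_2[0,\cE]$. Then $g_{nj}=\Pi_ng_j\to g_j$ by \eqref{eq:dense}. With $J$
ranging over the knot intervals, \eqref{eq:local} and the integrability of
$g_j^2$ give
\[
h\|g_{nj}\|_\infty^2\lesssim\max_J\int_Jg_{nj}^2
\le2\|g_{nj}-g_j\|_2^2+2\max_J\int_Jg_j^2\to0.
\]
The sum is thus $o_p(\delta_n)$ uniformly as well, and
\begin{equation}\label{eq:mlinear}
\|\wh m(\cdot,\wt\bb)-m-\xi\|_\infty=o_p(\delta_n).
\end{equation}

Since $\V_n$ is the Gram matrix of the B-splines, the spline
$k_u=\B_r\trans(u)\V_n^{-1}\B_r(\cdot)$ satisfies $\langle k_u,g\rangle=g(u)$
for all $g\in\cS_n$. Hence
\[
\xi(u)=\bar S(k_u),\qquad\wh\sigma^2(u)=n^{-2}\sum_{i=1}^nS_i(k_u)^2 .
\]
Moreover, $\|k_u\|\asymp h^{-1/2}$. The upper bound is \eqref{eq:inverse}. For
the lower bound, (S1) provides an index $p$ with
$1/r\le B_{r,p}(u)\le\|k_u\|\,\|B_{r,p}\|\lesssim\|k_u\|h^{1/2}$. Thus
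$E\xi(u)^2=\|k_u\|^2/n\asymp\delta_n^2$ uniformly in $u$. Chebyshev's inequality
and \eqref{eq:mlinear} give \eqref{eq:uniform}. The normal limit follows from
\eqref{eq:mlinear} and \eqref{eq:clt} with $v_n=k_u$.
\end{proof}

\subsection*{\underline{Proof of Corollary \ref{cor1}}}

\begin{proof}
Apply Lemma~\ref{lem:expand} with $\theta_*=(\bb_0,\wt m)$, taking $\cF_n=\cH_n$
for $\wh m(\cdot,\wh\bb)$ and $\cF_n=\cS_n$ for $\wh m(\cdot,\bb_0)$. Since
$\|\wh m-m\|_\infty=o_p(1)$ and $\|\wh m-m\|_2^2=O_p(\delta_n^2)$,
\[
\wh\alpha(t)-\alpha(t)=\int_0^te^{m(u)}\{\wh m(u)-m(u)\}du+o_p(n^{-1/2}).
\]
The map $(\ba,g)\mapsto\int_0^te^mg$ is a nonzero continuous linear functional
on $\cF$, and $\wh\theta-\theta_0\in\cF$. So the integral equals
$\langle\wh\theta-\theta_0,v\rangle$ for a fixed nonzero $v\in\cF$. Now use
\eqref{eq:functional}, and the delta method for $e^{\wh\alpha(t)}$.
\end{proof}

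\subsection*{\underline{Proof of Theorem \ref{th2}}}

\begin{proof}
Take $\cF_n=\cH_n$ and $\theta_*=(\bb_0,\wt m)$. For $\bc\in\mathbb R^d$, the
Riesz theorem gives $v_{\bc}\in\cH$ with
$\langle(\ba,g),v_{\bc}\rangle=\bc\trans\ba$ for all $(\ba,g)\in\cH$. The map
$\bc\mapsto v_{\bc}$ is linear and injective, so
$\|v_{\bc}\|^2=\bc\trans\bOmega\bc$ for a positive definite matrix $\bOmega$. By
\eqref{eq:functional} and the Cram\'er--Wold device,
$n^{1/2}(\wh\bb-\bb_0)\to\Normal(\bzero,\bOmega)$.

It remains to identify $\bOmega$. In the coordinates $(\bb,\bg)$, the inner
product on $\cH_n$ has the positive definite matrix
\[
\M_n=\begin{pmatrix}-E(\bS_{\bb\bb,i})&-E(\bS_{\bb\bg,i})\\
-E(\bS_{\bb\bg,i})\trans&\V_n\end{pmatrix},
\]
and $-\A_n$ is the Schur complement of $\V_n$ in $\M_n$. By \eqref{eq:moments},
$\M_n$ is also the covariance matrix of the centered vector
$(\bS_{\bb,i}\trans,\bS_{\bg,i}\trans)\trans$. Expanding the square in the
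definition of $\bSigma_n$ therefore gives $\bSigma_n=-\A_n$. The coordinates of
$\Pi_nv_{\bc}$ are $\M_n^{-1}(\bc\trans,\bzero\trans)\trans$, and the upper left
block of $\M_n^{-1}$ is $(-\A_n)^{-1}$. Hence, by \eqref{eq:dense},
\[
\bc\trans\A_n^{-1}\bSigma_n(\A_n^{-1})\trans\bc=\bc\trans(-\A_n)^{-1}\bc
=\|\Pi_nv_{\bc}\|^2\to\bc\trans\bOmega\bc
\]
for every $\bc$.
\end{proof}

\section{Norms and Moments}\label{app:norms}

\begin{lemma}\label{lem:norms}
We have $\|f\|\asymp\|f\|_2$ and $|H(f,v)|\lesssim\|f\|\,\|v\|$ on $\cH$, and
\begin{equation}\label{eq:inverse}
\|v\|_\infty\lesssim h^{-1/2}\|v\|\quad\text{for }v\in\cH_n.
\end{equation}
There is a constant $K$ such that, for all continuous pairs $f,v$ with
$\|f\|_\infty\le1$,
\begin{equation}\label{eq:taylor}
|\ell'_{\theta_0+f}[v]-S(v)+H(f,v)|\le K\|f\|_4^2\,\|v\|.
\end{equation}
The bounds that involve the data hold for every observation with $\Z$ in its
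support, so they apply to random $f$ and $v$.
\end{lemma}

\begin{proof}
If $\|\theta-\theta_0\|_\infty\le1$, then $|\theta(t,\Z)|\lesssim1$ by C4. The
mass of $Q_\theta$ at $\dagger$ and its density on $[0,X]$ then lie between two
positive constants. Hence $Q_\theta|f|^p\lesssim\|f\|_p^p$ for $p=2,4$, and the
Cauchy--Schwarz inequality in \eqref{eq:derivs} gives
\begin{equation}\label{eq:upper}
|H(f,v)|\lesssim\|f\|_2\|v\|_2,\qquad
|\ell'''_\theta[f,f,v]|\lesssim\|f\|_4^2\|v\|_2 .
\end{equation}

For a lower bound, write $Q=Q_{\theta_0}$. Since $f$ vanishes at $\dagger$, the
Cauchy--Schwarz inequality gives $(Qf)^2\le\{1-Q(\dagger)\}Qf^2$. Therefore
\[
H(f,f)\ge Q(\dagger)\,Qf^2\gtrsim I(X=\cE)\int_0^{\cE}\{\ba\trans\Z+g(t)\}^2dt .
\]
We have
$\pr(X=\cE)\ge E\{\pr(C=\cE\mid\Z)\,\pr(T>\cE\mid\Z)\}>0$ by C1 and
\eqref{eq:model}. As $\Z$ has a density, the quadratic form
$(\ba,y)\mapsto E\{I(X=\cE)(\ba\trans\Z+y)^2\}$ on $\mathbb R^{d+1}$ is positive
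definite. Setting $y=g(t)$ and integrating over $t$ gives
$\|f\|\gtrsim\|f\|_2$. Together with \eqref{eq:upper}, this proves the
equivalence of the norms, the bound on $H$ and, by Taylor's theorem,
\eqref{eq:taylor}.

All norms on the polynomials of degree less than $r$ on $[0,1]$ are equivalent.
Rescaling to a knot interval $J$, whose length is $\asymp h$ by C3, we get
\begin{equation}\label{eq:local}
\sup_Jg^2\lesssim h^{-1}\int_Jg^2\quad\text{for }g\in\cS_n.
\end{equation}
This implies \eqref{eq:inverse}.
\end{proof}

\begin{lemma}\label{lem:moments}
For nonrandom $v\in\cH_n$,
\begin{equation}\label{eq:moments}
ES(v)=0,\qquad ES(v)^2=\|v\|^2,\qquad E\bar S(v)^4\lesssim n^{-2}\|v\|^4.
\end{equation}
For any nonrandom nonzero $v_n\in\cH_n$,
\begin{equation}\label{eq:clt}
\frac{n^{1/2}\bar S(v_n)}{\|v_n\|}\to\Normal(0,1)\ \text{in distribution},\qquad
\frac{\sum_{i=1}^nS_i(v_n)^2}{n\|v_n\|^2}\to1\ \text{in probability}.
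\end{equation}
There is a random variable $\eta_n=O_p(\delta_n)$ such that
\begin{equation}\label{eq:hessian}
|\bar H(f,v)-\langle f,v\rangle|\le\eta_n\|f\|\,\|v\|
\quad\text{for all }f,v\in\cH_n+\mathbb R\theta_0.
\end{equation}
\end{lemma}

\begin{proof}
Given $(\Z,C)$, the pair $(X,\Delta)$ has density $e^{\ell(\theta_0)}$ with
respect to Lebesgue measure on $[0,C]\times\{1\}$ plus a unit mass at $(C,0)$.
For every continuous $\theta$, the integral of $e^{\ell(\theta)}$ with respect
to this measure is
\[
\int_0^C\frac{\Lambda'(x)}{\{1+\Lambda(x)\}^2}dx+\frac1{1+\Lambda(C)}=1,
\qquad\text{where }\Lambda(x)=\int_0^xe^{\theta(t,\Z)}dt.
\]
Put $\theta=\theta_0+sv$ and differentiate $\int e^{\ell(\theta)}=1$ twice at
$s=0$. This is allowed because the measure is finite and the derivatives are
bounded for $|s|\le1$. We obtain $ES(v)=0$ and $ES(v)^2=EH(v,v)=\|v\|^2$.

Next, $|S(v)|\lesssim\|v\|_\infty\lesssim h^{-1/2}\|v\|$, so
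$ES(v)^4\lesssim h^{-1}\|v\|^4$. For $v\ne0$ this says that
\[
\frac{ES(v)^4}{n\|v\|^4}\lesssim\delta_n^2\to0.
\]
This is Lyapunov's condition for the first limit in \eqref{eq:clt}. It also
bounds the variance of the ratio in the second limit, whose mean is one. It
completes \eqref{eq:moments} as well, because
$E\bar S(v)^4\le n^{-3}ES(v)^4+3n^{-2}\|v\|^4$.

Let $(\phi_j)$ be an orthonormal basis of $\cH_n+\mathbb R\theta_0$. Then
\eqref{eq:hessian} holds with
$\eta_n^2=\sum_{j,k}\{\bar H(\phi_j,\phi_k)-EH(\phi_j,\phi_k)\}^2$. For each
$j$, the sum $\sum_kH(\phi_j,\phi_k)^2$ is the squared norm of the functional
$H(\phi_j,\cdot)$ on this space, which is $\lesssim1$ by Lemma~\ref{lem:norms}.
Therefore
\[
E\eta_n^2\le n^{-1}\sum_jE\sum_kH(\phi_j,\phi_k)^2
\lesssim\frac{d+P_n+1}{n}\lesssim\delta_n^2.\qedhere
\]
\end{proof}

\section{The Maximal Error of the Baseline Estimator}\label{app:sup}

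\begin{lemma}\label{lem:sup}
In the setting of Theorem~\ref{th1}, let
$D_n=(nh)^{1/2}\|\wh m(\cdot,\wt\bb)-m\|_\infty$. Then $D_n\to\infty$ in
probability, and $D_n=O_p\{(\log n)^{1/2}\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:mlinear}, we may replace $D_n$ by $\|\xi\|_\infty/\delta_n$. Recall
that $\xi(u)=\bar S(k_u)$ and $\|k_u\|\asymp h^{-1/2}$.

Put $\kappa_u=k_u/\|k_u\|$. Since $\langle k_u,k_s\rangle=k_u(s)$,
\[
\int_0^{\cE}\langle\kappa_u,\kappa_s\rangle^2ds\lesssim h^2\|k_u\|_2^2\lesssim h.
\]
Fix an integer $N$. Averaging over $[0,\cE]^N$ shows that there are nonrandom
points $u_1,\dots,u_N$, depending on $n$, with
$\sum_{j\ne l}\langle\kappa_{u_j},\kappa_{u_l}\rangle^2\lesssim N^2h\to0$. Apply
\eqref{eq:clt} to linear combinations of the $\kappa_{u_j}$. It follows that the
variables $n^{1/2}\bar S(\kappa_{u_j})$ converge jointly to $N$ independent
standard normal variables. Each is at most $K\|\xi\|_\infty/\delta_n$ in absolute
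value, with $K$ free of $N$. Hence, for every $M>0$,
\[
\limsup_{n\to\infty}\pr(\|\xi\|_\infty\le M\delta_n)\le\{2\Phi(KM)-1\}^N,
\]
where $\Phi$ is the standard normal distribution function. Letting $N\to\infty$
proves the first claim.

For the second claim, take $r$ equally spaced points in each knot interval. By
Lagrange interpolation, $\|\xi\|_\infty$ is at most a constant times the maximum
of $|\xi|$ over these $O(n)$ points. Both $|S(k_u)|$ and $ES(k_u)^2$ are
$\lesssim h^{-1}$. Bernstein's inequality thus gives, for some constant $K'$,
\[
\pr\{|\xi(u)|>x\}\le2\exp(-nhx^2/K')\quad\text{for }0<x\le1.
\]
Take $x=M\delta_n(\log n)^{1/2}$, which tends to zero, with $M^2>K'$. A union
bound over the grid completes the proof.
\end{proof}

\end{document}
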